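# The Transition to Perfect Generalisation in Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study consistent learning by perceptrons with $n$ Gaussian inputs, one hidden layer of $K$ threshold neurons and unrestricted real weights, for $n\gg K\to\infty$. We show that if the target is a majority vote of $K$ orthogonal neurons, the error of the worst consistent network drops discontinuously from about $0.195$ to zero at about $1.64\,nK\ln K$ examples. Thus, to leading order, the sample complexity is independent of the accuracy and the confidence, and lies between $1.13$ and $2.28$ times the VC-dimension. For targets with unequal output weights we give a necessary and sufficient condition for a transition to perfect generalisation and its exact location, and we derive scaling laws when it is absent. Further, we show that a second hidden layer destroys the transition and makes the counting bound exact.

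## 1 Introduction

The classical estimates of computational learning theory [3, 5] guarantee that every consistent hypothesis has error below $\epsilon$ once the sample size exceeds roughly $d_H/\epsilon$, where $d_H$ is the VC-dimension. Kowalczyk and Ferra [13] argued that continuous distributions and ordinary targets might behave quite differently. In their model a fixed multiple of $d_H$ examples forces every consistent hypothesis to generalise perfectly, and they suggested that a multilayer perceptron could do so even below $d_H$. Their derivation rests on an unverified uniformity postulate and leaves three questions open: $(i)$ whether multilayer perceptrons have such a transition at all, $(ii)$ where it occurs, and $(iii)$ which scaling laws their learning curves obey.

In this paper we answer these questions for Gaussian inputs and orthogonal targets, with no postulate and no restriction on the learner's weights. Three facts are responsible. (a) The logarithmic factor in the capacity of the network comes only from pairs of nearly parallel hidden neurons. (b) Each pair uses up a direction, so a network with $sK$ pairs must miss a fraction $s$ of the target's neurons. (c) For equal output weights the missed neurons leave an uncertainty of order $\sqrt s$ in each label, while the information which the pairs can store is only linear in $s$. As the sample grows, networks with few pairs are therefore eliminated before those with many, and the error jumps.

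## 2 Consistent Learning with One Hidden Layer

We begin with notation. Let $\mu$ be the standard Gaussian measure on $\mathbf R^n$, let $\phi,\Phi$ be the normal density and distribution function, and let $\theta(z)=1$ for $z\ge0$ and $\theta(z)=0$ otherwise. The *hypothesis space* $H=H_{n,K}$ consists of all functions
$$h(x)=\theta\Big(a_0+\sum_{k=1}^K a_k\,\theta(w_k\cdot x-b_k)\Big)$$
with real parameters. We may assume $|w_k|=1$. All limits are taken with $K\to\infty$ and $n/K\to\infty$, and "whp" means with probability tending to 1.

Put $\Lambda=nK\ln K$. On $M\asymp\Lambda$ points, $H$ implements at most
$$\Big(\frac{eM}{n+1}\Big)^{(n+1)K}\Big(\frac{eM}{K+1}\Big)^{K+1}=e^{(1+o(1))\Lambda}\tag{1}$$
dichotomies [3]. Together with Sakurai's lower bound [17] (cf. [13, Eqn. 10]) this gives
$$\big(\tfrac12-o(1)\big)\Lambda/\ln2\ \le\ d_H\ \le\ (1+o(1))\Lambda/\ln 2.\tag{2}$$

The *target concept* is a balanced network with orthogonal hidden neurons. After a rotation it is
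$$t=\theta(F),\qquad F(x)=\sum_{k=1}^Kc_k\,\bar\theta_k(x_k),\qquad \bar\theta_k(z)=\theta(z-\beta_k)-\Phi(-\beta_k).$$
We assume $\operatorname{Var}F=1$, $\max|\beta_k|=O(1)$ and $\sum|c_k|^3=O(K^{-1/2})$. Some $c_k$ may vanish. By Hölder's inequality, for every set $B$ of indices,
$$\sum_{k\in B}c_k^2=O\big((|B|/K)^{1/3}\big).\tag{3}$$

Split off the linear Hermite term, $\bar\theta_k(z)=\phi(\beta_k)z+\psi_k(z)$, and call $\omega_k=c_k^2\,\mathbb E\psi_k(x_k)^2$ the *nonlinear variance* of neuron $k$. We assume that
$$V(s)=\lim\ \big(\text{sum of the }\lfloor sK\rfloor\text{ smallest }\omega_k\big)$$
exists for $0\le s\le1$. By (3) this holds along a subsequence, the convergence is uniform and $V$ is continuous. Also $V(s)\le s$.

For $0\le v\le1$ let $G\sim N(0,1-v)$ and $Z,Z'\sim N(0,v)$ be independent. Let $I(v)$ be the conditional entropy of $\theta(G+Z)$ given $G$, and let $\mathcal E(v)$ be the probability that $\theta(G+Z)\ne\theta(G+Z')$. With $\operatorname{ent}$ denoting binary entropy in nats,
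$$I(v)=\int\operatorname{ent}\Big(\Phi\big(z\sqrt{(1-v)/v}\big)\Big)\phi(z)\,dz,\qquad \mathcal E(v)=\frac{\arccos(1-v)}{\pi}.\tag{4}$$
Both functions are continuous, strictly increasing and of order $\sqrt v$. Define
$$\mathcal A(\alpha)=\{(s,v)\ ;\ 0\le s\le\tfrac12,\ \ V(s)\le v\le1,\ \ \alpha I(v)\le s\}.$$
Here $sK$ will count pairs of neurons, and $v$ will be the part of the variance of $F$ which the hypothesis cannot explain.

Finally, let $er(h)=\mu(h\ne t)$, and let $\epsilon^*(m)$ be the supremum of $er(h)$ over all $h\in H$ which agree with $t$ on a random $m$-sample.

**Theorem 1** *Let $m/\Lambda\to\alpha\in(0,\infty)$. For every $\eta>0$, whp*
$$\epsilon^*(m)\ \le\ \max_{(s,v)\in\mathcal A(\alpha)}\min\Big\{\frac s\alpha,\ \ \mathcal E(v)+\sqrt{2\big(s/\alpha-I(v)\big)}\Big\}+\eta,\tag{5}$$
$$\epsilon^*(m)\ \ge\ \sup\{\mathcal E(v)\ ;\ (s,v)\in\mathcal A(\alpha),\ \alpha I(v)<s\}-\eta,\tag{6}$$
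*where $\sup\emptyset=0$.* $\Box$

The theorem is proved in the Appendix.

As in [13], the *sample complexity* $m_L(\delta,\epsilon)$ is the least $m$ for which a consistent hypothesis with error at least $\epsilon$ exists with probability at most $\delta$. Put
$$\alpha_c=\sup_{0<s\le1/2}\frac{s}{I(V(s))}.$$

**Corollary 2** *If $\alpha>\alpha_c$, then $\epsilon^*(m)\to0$ in probability. If $\alpha<\alpha_c$, then whp $\epsilon^*(m)$ exceeds a positive constant. Moreover, $\alpha_c<\infty$ if and only if $\inf_{s>0}V(s)/s^2>0$.*

*If $V(s)=\nu s$ with $\nu>0$, then for all fixed $0<\delta<1$ and $0<\epsilon<\mathcal E(\nu/2)$,*
$$m_L(\delta,\epsilon)=(\alpha_c+o(1))\,nK\ln K,\qquad \alpha_c=\frac1{2I(\nu/2)}.\tag{7}$$
*In this case the jump has height exactly $\mathcal E(\nu/2)$: the maximum in (5) and the supremum in (6) both tend to this value as $\alpha\uparrow\alpha_c$.* $\Box$

**Proof.** For $\alpha>\alpha_c$ we have $\mathcal A(\alpha)=\{(0,0)\}$. For $\alpha<\alpha_c$ the set in (6) contains a pair with $v>0$. The criterion for finiteness follows from $I(v)\asymp\sqrt v$.

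A change of variable in (4) gives
$$\frac{I(v)}v=\frac1{\sqrt{v(1-v)}}\int\operatorname{ent}(\Phi(z))\,\phi\big(z\sqrt{v/(1-v)}\big)\,dz,$$
which is strictly decreasing on $(0,\frac12]$. So for $V(s)=\nu s$ the supremum defining $\alpha_c$ is attained only at $s=\frac12$. The pair $(\frac12,\frac\nu2)$ is admissible in (6) for every $\alpha<\alpha_c$, which proves (7). As $\alpha\uparrow\alpha_c$, the compact sets $\mathcal A(\alpha)$ decrease to $\{(0,0),(\frac12,\frac\nu2)\}$, where the square root in (5) vanishes. Q.E.D.

## 3 An application to particular networks

Our first example is the *committee machine*, $c_k=2/\sqrt K$ and $\beta_k=0$. Here $V(s)=(1-2/\pi)s$, and numerical evaluation of (4) gives
$$\alpha_c\approx1.64,\qquad \mathcal E(\nu/2)=\frac1\pi\arccos\Big(\frac12+\frac1\pi\Big)\approx0.195.$$
By (2) the transition lies between $1.13\,d_H$ and $2.28\,d_H$. So the accuracy-free bound $6.9\,d_H$ predicted in [13] holds for this target, but the hope of a transition below $d_H$ fails.

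If the output weights are equal and all thresholds equal $\beta$, then $\nu=1-\phi(\beta)^2/(\Phi(\beta)\Phi(-\beta))$, which tends to 1 as $|\beta|$ grows. Since $I(\frac12)=\frac12$, we get $\alpha_c\to1$. For large fixed $|\beta|$ the transition therefore occurs below $1.39\,d_H$.

Next we consider *unequal output weights*. Let $\beta_k=0$ and let the $c_k$ be proportional to independent copies of a variable $c$ with a finite third moment and $\Pr(|c|\le z)\asymp z^p$ as $z\to0$. Then $V(s)\asymp s^{1+2/p}$, so a transition exists exactly when $p\ge2$. For $p<2$ and large $\alpha$, the largest $s$ in $\mathcal A(\alpha)$ is of order $\alpha^{-2p/(2-p)}$. Estimates (5) and (6) then agree up to constants, and whp
$$\epsilon^*(m)\asymp\alpha^{-(2+p)/(2-p)}.$$
Gaussian output weights give the law $\alpha^{-3}$. If a positive fraction of the $c_k$ vanish, so that the learner is wider than the target by a constant factor, the same estimates give $\epsilon^*(m)\asymp1/\alpha$.

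The last example shows that the transition depends on the depth. Let $H'$ be obtained from $H$ by inserting a second hidden layer of $K$ threshold neurons. This multiplies the number of weights by only $1+o(1)$.

**Theorem 3** *Let $t$ be any target of Section 2 and let $m/\Lambda\to\alpha\in[1/\ln2,\infty)$. The worst error of a consistent hypothesis in $H'$ tends in probability to $1-e^{-1/\alpha}$.* $\Box$

This is exactly the union bound for $e^\Lambda$ hypotheses. The proof is in the last stage of the Appendix.

## 4 Discussion

The results are asymptotic, and "perfect" means that the error tends to zero at fixed $m/\Lambda$. They concern the worst consistent network, and a particular algorithm may do much better. Below $\alpha_c$ our two estimates need not coincide. We do not treat non-Gaussian inputs or $K\gtrsim n$. We also do not decide whether some target has its transition below $d_H$, which depends on the constant left open in (2).

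Exact orthogonality is not essential. The proofs tolerate a change of $t$ on a set of measure $O(K^{-c})$ for any $c>0$, since the upper bounds allow $o(m)$ training errors and the lower bounds end by correcting errors. This covers independent uniformly distributed target weight vectors when $n\ge K^{1+c}$. Indeed, their Gram matrix is whp within $\sigma^2=O(\sqrt{K/n})$ of the identity in norm. They can therefore be written as $\sqrt{1-\sigma^2}\,\mathbf e_k+\sigma y_k$, with orthonormal $\mathbf e_k$ and unit vectors $y_k$ orthogonal to these whose Gram matrix has norm at most 2. Stage 6(c) below bounds the effect of such a perturbation.

We now compare with earlier work. The postulate of [13] cannot be used as stated. In the notation of that paper, taking $S=\{0\}$ forces $C\,\bar{\Pr}_{H,\mu}(2m)\ge1$, which makes the resulting bound trivial.

Transitions to perfect generalisation are known for the single perceptron with binary weights [4, 11]. Haussler, Kearns, Seung and Tishby [12] gave general upper bounds by comparing the entropy of a finite class, or of a cover, with the error. Stage 5 follows their principle, and the main work here is to find the relevant entropy. The worst consistent single perceptron was studied by the replica method in [8].

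For multilayer networks, statistical physics has mainly treated typical or Bayes-optimal learners. The committee machine with Gaussian weights has a specialisation transition at about $7.65\,nK$ examples, between two positive error levels [1, 18]. Bayesian scaling laws governed by the output weights appear in [14]. These results do not control all consistent hypotheses, and Theorem 1 shows that bad ones survive longer by a factor of order $\ln K$. We know of no earlier determination of a sharp threshold for the generalisation of all consistent networks with a hidden layer and real weights.

## 5 Conclusions

We have shown that a perceptron with one hidden layer and real weights can undergo a discontinuous transition to perfect generalisation, and we have computed its position and height. Whether a transition occurs is decided by the weakest neurons of the target. It disappears if the learner is made wider by a constant factor or is given another layer, although neither change affects the order of the VC-dimension.

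## 6 Appendix: Proofs of Theorems 1 and 3

There are seven stages. Stages 1–5 prove (5), Stage 6 proves (6), and Stage 7 proves Theorem 3. Constants $C,c>0$ may depend on fixed parameters, but not on $n$ or $K$. The letters $g,g_0,g_1,g_2$ denote standard Gaussian vectors.

### Stage 1. Tools

We call unit vectors $y_k$ an *$L$-frame* if their Gram matrix has norm at most $L$, or equivalently if $\sum y_ky_k^T\preceq L\,\mathrm{Id}$. For such a frame put $z_k=y_k\cdot g$. The Gaussian Brascamp–Lieb inequality [7, Theorem 1(i)] gives, for Borel sets $B_k$,
$$\Pr(z_k\in B_k\text{ for all }k)\le\prod_k\Pr(z_k\in B_k)^{1/L}.\tag{8}$$
If the variables $\xi_k$ are independent of one another and of $g$, then
$$\operatorname{Var}\sum_k f_k(z_k,\xi_k)\le L\sum_k\operatorname{Var}f_k(z_k,\xi_k).\tag{9}$$
Indeed, conditioning on $g$ reduces (9) to functions of $z_k$ alone. For these it follows from the Hermite expansion, because entrywise powers of the Gram matrix have norm at most $L$ by Schur's product theorem.

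For independent standard normal $z,\xi$ and $0\le\eta\le1$, Rice's formula for the level crossings of $r\mapsto z\cos r+\xi\sin r$ gives
$$\Pr\big(\theta(z-b)\ne\theta(\sqrt{1-\eta^2}\,z+\eta\xi-b)\big)\le\eta\,e^{-b^2/2}.\tag{10}$$

We also use the Park–Pham theorem [15, Theorem 1.1] in the following form. Let $\mathcal F$ be an increasing family of subsets of a set of size at most $K$. Suppose that a random subset, containing each element independently with probability $p$, belongs to $\mathcal F$ with probability less than $\frac12$. Then there is a family $\mathcal G$ with $\sum_{S\in\mathcal G}(cp/\ln K)^{|S|}\le\frac12$ such that every member of $\mathcal F$ contains a member of $\mathcal G$.

**Lemma 4** *Let $m/\Lambda\to\alpha$. For every $r>0$ there is $\zeta>0$ such that whp all $h,h'\in H$ with $\mu(h\ne h')\le\zeta$ differ on at most $rm$ training points.*

**Proof.** As in [19], extend the sample to $m/\zeta$ points, where $1/\zeta$ is an integer. If an offending pair exists, then with probability at least $\frac12$ it differs on at most $3m$ points in total. After a random permutation, a given set of at most $3m$ points has more than $rm$ members among the first $m$ with probability at most $2^m(3\zeta)^{rm}$. By (1) only $e^{(2+o(1))\Lambda}$ sets need be considered. Take $\zeta$ small. Q.E.D.

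**Lemma 5** *Fix $L$. For an $L$-frame let $f=\sum a_k\theta(z_k-b_k)$, where $\sum a_k^2\le C$ and $\max|a_k|\to0$. For an orthogonal projection $P$ put $f_P=\mathbb E[f\mid Pg]$ and $\tau^2=\mathbb E(f-f_P)^2$. Then for each real $r$, uniformly in the remaining data,*
$$\mathbb E\,\big|\mathbb E[e^{ir(f-f_P)}\mid Pg]-e^{-r^2\tau^2/2}\big|\to0 .$$

When $\tau\ge c$, Esseen's smoothing inequality then shows that the conditional distribution function of $f-f_P$ approaches that of $N(0,\tau^2)$ uniformly, in probability.

**Proof.** We use the method of [6]. By (9), smoothing each step over an interval of small fixed length changes $f-f_P$ arbitrarily little in $L^2$. So we may assume $|\nabla f|\le C$ and $\|\nabla^2f\|=o(1)$ everywhere. Write $g=(g_1,g_2)$ with $g_1=Pg$. The Gaussian covariance identity gives $\mathbb E[(f-f_P)\varphi(f)\mid g_1]=\mathbb E[T\varphi'(f)\mid g_1]$, where
$$T=\int_0^1\nabla_2f(g)\cdot\mathbb E_{g_2'}\nabla_2f\big(g_1,\rho g_2+\sqrt{1-\rho^2}\,g_2'\big)\,d\rho .$$
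Here $\mathbb ET=\tau^2$ and $|\nabla T|=o(1)$, so $\mathbb E|T-\tau^2|\to0$ by Poincaré's inequality. The conditional characteristic function $\chi$ therefore satisfies $\mathbb E|\chi'(r)+r\tau^2\chi(r)|\le|r|\,o(1)$. Integration gives the claim. Q.E.D.

### Stage 2. Isolated neurons are stable

For unit vectors put $d(y,y')=\min|y\pm y'|$. The next lemma is an analogue, for dependent votes, of the noise stability of weighted majority [16].

**Lemma 6** *Fix $L,M\ge1$ and $0<\gamma<1$. Every $L$-frame of at most $K$ vectors has a set $J_0$ of $O(K/\ln K)$ indices with the following property. Let $0<\delta\le1$, let $J$ be disjoint from $J_0$, and suppose that $d(y_k,y_j)\ge\delta$ for all $k\in J$ and all $j\ne k$. Put $\eta=\delta K^{-2\gamma}$ and $z_k'=\sqrt{1-\eta^2}\,z_k+\eta\xi_k$, with independent standard normal $\xi_k$. Let*
$$f=a_0+\sum_ka_k\theta(z_k-b_k),\qquad\Delta=\sum_{k\in J}a_k\big(\theta(z'_k-b_k)-\theta(z_k-b_k)\big).$$
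*Then $\Pr(\Delta\ne0,\ |f|\le M|\Delta|)\to0$, uniformly in all these data.*

**Proof.** (a) *The exceptional set.* Let $P_S$ be the projection on the span of $\{y_j;\,j\in S\}$. Say that $S$ *captures* $k$ if $|P_{S\setminus\{k\}}y_k|^2>\frac34$. Let $R$ contain each index independently with probability $1/\ln K$, and let $J_0$ consist of the indices captured by $R$ with probability at least $\frac12$. Then
$$\tfrac38|J_0|\le\mathbb E\sum_k|P_Ry_k|^2\le L\,\mathbb E|R|\le LK/\ln K .$$
For $k\notin J_0$ the Park–Pham theorem gives a family $\mathcal G_k$ of sets avoiding $k$, such that every set capturing $k$ contains one of them and $\sum_{S\in\mathcal G_k}q^{|S|}\le\frac12$, where $q=c/\ln^2K$. In particular $\emptyset\notin\mathcal G_k$.

(b) *The size of $\Delta$.* By (10) we may remove from $J$ the indices with $|b_k|>2\sqrt{\ln K}$, and also those with $a_k=0$. Put $\lambda_k=\eta e^{-b_k^2/2}$ and fix $\epsilon>0$. If $\sum_J\lambda_k\le\epsilon$, then $\Pr(\Delta\ne0)\le\epsilon$. Otherwise rescale $f$ so that
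$$\sum_{k\in J}\lambda_k\rho_k=\epsilon,\qquad\text{where }\rho_k=\min(a_k^2,1).$$
The terms of $\Delta$ have mean zero. Apply a union bound to those with $|a_k|>1$, and (9) with Chebyshev's inequality to the others. This gives $\Pr(|\Delta|>1)\le(1+L)\epsilon$. It remains to show that $\Pr(|f|\le M)\to0$.

(c) *Localisation.* Put $\ell=\delta K^{-\gamma}$ and write $g=\sqrt{1-\ell^2}\,g_1+\ell g_2$. Then $\theta(z_j-b_j)=\theta(y_j\cdot g_2-b_j')$, where $b'_j=(b_j-\sqrt{1-\ell^2}\,y_j\cdot g_1)/\ell$. Define
$$A=\{j\,;\,|b_j'|\le\ln K\},\qquad B=\{k\in J\,;\,|b'_k|\le1\text{ and }A\text{ does not capture }k\}.$$

Fix $k\in J$ and condition on $y_k\cdot g_1$. Each other $y_j\cdot g_1$ retains standard deviation at least $\delta/\sqrt2$, so $j\in A$ with probability at most $p_1=CK^{-\gamma}\ln K$. At most $4L$ indices satisfy $|y_j\cdot y_k|>\frac12$. For the remaining ones, the normalised components orthogonal to $y_k$ form a $2L$-frame. By (8), the conditional probability that $A$ captures $k$ is at most
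$$4Lp_1+\sum_{S\in\mathcal G_k}p_1^{|S|/(2L)}\le4Lp_1+p_1^{1/(2L)}/q=o(1).$$

Since $\Pr(|b_k'|\le1)\ge cK^\gamma\lambda_k$, the sum $X=\sum_J\rho_k\mathbf 1\{|b'_k|\le1\}$ has mean at least $c\epsilon K^\gamma$. Its variance is at most $L\,\mathbb EX$ by (9), and the captured indices contribute $o(\mathbb EX)$ to its mean. Hence $\sum_B\rho_k\to\infty$ in probability.

(d) *Anticoncentration.* Fix $g_1$ with $\sum_B\rho_k\ge T^2$, where $T\to\infty$. Whp every neuron $j\notin A$ has output $\theta(-b'_j)$. For $B'\subset B$ put $P=P_{A\setminus B'}$. Then whp $f$ equals a function of $Pg_2$ plus
$$f'=\sum_{k\in B'}a_k\theta(y_k\cdot g_2-b_k').$$
It suffices to choose $B'$ so that the largest conditional probability, given $Pg_2$, of finding $f'$ in an interval of length $2M$ tends to zero in probability. Note that $|Py_k|^2\le\frac34$ and $(y_j\cdot y_k)^2\le\frac34$ for distinct $j,k\in B'$.

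Divide $B$ into the class $|a_k|\le1$ and the classes $2^i<|a_k|\le2^{i+1}$, $i\ge0$. Either some class has $\sum\rho_k\ge T$, or at least $T$ classes are nonempty.

In the first case let $B'$ be that class. Then $\sigma^2=\sum_{B'}a_k^2\ge T$ and $\max_{B'}a_k^2\le4\sigma^2/T$. Let $Q,Q'$ be the Gram matrices of the $y_k$ and of the $Py_k$, and let $\hat\theta_{k,i}$ be the normalised Hermite coefficients of $\theta(\cdot-b_k')$. Then
$$\mathbb E\operatorname{Var}(f'\mid Pg_2)=\sum_{i\ge1}\sum_{j,k}a_ja_k\hat\theta_{j,i}\hat\theta_{k,i}\big((Q_{jk})^i-(Q'_{jk})^i\big),$$
and each degree $i$ contributes a nonnegative amount. The rows of $Q$ and $Q'$ have squared norm at most $L$. Apart from the diagonal of $Q$, all entries have modulus at most $\sqrt3/2$. So for $i\ge i_0(L)$ the matrix in brackets is $\succeq\frac12\mathrm{Id}$ by diagonal dominance. Since $|b_k'|\le1$ and a step is not a polynomial, $\sum_{i\ge i_0}\hat\theta_{k,i}^2\ge c$. The displayed variance is thus at least $c\sigma^2$, and Lemma 5 applied to $f'/\sigma$ settles this case.

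In the second case choose $B'$ with $|B'|\to\infty$ so that its $|a_k|$ exceed $4M$ and increase by factors of at least 3. At most one pattern of outputs puts $f'$ in a given interval of length $2M$. The normalised vectors $y_k-Py_k$ form a $4L$-frame. With probability at least $1-2/r^2$, half of the $k\in B'$ satisfy $|Py_k\cdot g_2|\le r$. Then (8) bounds the conditional probability of every pattern by $\Phi(2+2r)^{|B'|/(8L)}\to0$. Let $r\to\infty$. Q.E.D.

### Stage 3. Only pairs carry entropy

**Lemma 7** *Fix $0<\epsilon<\frac12$. For large $K$ one can assign to each $h\in H$ a number $s(h)\in[0,\frac12]$, a multiple of $1/K$, with two properties.*

*(i) All weight vectors of $h$ lie within $K^{-c}$ of a subspace of dimension at most $(1-s(h)+\epsilon)K$.*

*(ii) For each $s$ there is a list $\mathcal U_s$ of at most $e^{(s+\epsilon)\Lambda}$ subspaces of dimension at most $K$. Every $h$ with $s(h)=s$ agrees, outside a set of measure $o(1)$, with a network in $H$ whose weight vectors all lie in one member of $\mathcal U_s$. The $o(1)$ is uniform in $h$.*

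**Proof.** Fix a large integer $T$, put $\gamma=1/T$, and then fix $L\gg T$. In (a)–(c) we work in a $K$-dimensional space containing the $w_k$.

(a) *Passing to a frame.* We use a regularised form of Forster's normalisation [9]. Let $\Gamma$ maximise
$$\ln\det\Gamma-\frac1L\sum_k\ln\big(w_k^T\Gamma w_k+K^{-4}\big)\qquad\text{over }0\prec\Gamma\preceq\mathrm{Id}.$$
Comparison with $\mathrm{Id}$ gives $\ln\det\Gamma^{-1}\le(5/L)K\ln K$. For a unit vector $o$, differentiating along $\Gamma^{1/2}(\mathrm{Id}-r\,oo^T)\Gamma^{1/2}$ at $r=0$ gives
$$\sum_k\frac{(o\cdot\Gamma^{1/2}w_k)^2}{w_k^T\Gamma w_k+K^{-4}}\le L .$$
Call $k$ *live* if $|\Gamma^{1/2}w_k|\ge K^{-2}$. The vectors $y_k=\Gamma^{1/2}w_k/|\Gamma^{1/2}w_k|$ of the live neurons form a $2L$-frame. Let $J_0$ be its exceptional set from Lemma 6.

Write $x=(\mathrm{Id}-\Gamma)^{1/2}g_0+\Gamma^{1/2}g$. By (10), $g_0$ predicts whp the outputs of all neurons which are not live. A live neuron compares $z_k=y_k\cdot g$ with a threshold depending on $g_0$.

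(b) *Pairs.* Put $\delta_i=K^{-i\gamma}$. For $1\le i\le T$ let the $i$-th graph join distinct live $j,k$ when $d(y_j,y_k)\le\delta_i$. Define $s=s(h)$ by letting $sK$ be the size of a maximum matching in the first graph.

Let $U$ be spanned by the eigenvectors of $\Gamma$ with eigenvalues below $K^{-\gamma}$, so that $\dim U\le5TK/L$. For a matched pair $j,k$ there is a real $\lambda$ with $|\Gamma^{1/2}(w_k-\lambda w_j)|\le\delta_1$. Hence $w_k-\lambda w_j$ is within $K^{-\gamma/2}$ of $U$. The span of $U$ and of all weight vectors except one from each matched pair proves (i).

(c) *Observations which predict $h$.* Take a maximal matching in the $i$-th graph and choose one endpoint of each edge as a *centre*. There are at most $sK$ centres, and every non-isolated vertex is within $2\delta_i$ of one of them. The *level* of a live neuron is the last $i$ for which it is not isolated, or 0 if there is none. Put $\eta_k=\delta_{i+3}$ for a neuron of level $i$ outside $J_0$, and $\eta_k=\delta_{T+3}$ for $k\in J_0$. Observe, in this order and with independent noises:

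1. the vector $g_0$;
2. for $i=1,\dots,T$, the values $z_k$ at the centres of the $i$-th graph, with noise $N(0,\delta_i^2)$;
3. the values $z_k'=\sqrt{1-\eta_k^2}\,z_k+\eta_k\xi_k$ for all live $k$.

These observations predict $h(x)$ with error $o(1)$. To see this, replace each $z_k$ by $z_k'$. Whp no neuron with $\eta_k=\delta_{T+3}=K^{-1-3\gamma}$ changes its output. To the other neurons of each level $i<T$ apply Lemma 6, conditionally on $g_0$, with $\delta=\delta_{i+1}$ and $M=T$. Whp each of the $T$ resulting changes in the output sum $f$ is zero or smaller in modulus than $|f|/T$. So $\theta(f)$ is preserved.

We next bound the mutual information between the observations and $x$. The first contributes $\frac12\ln\det\Gamma^{-1}$. Once the centres of the $i$-th graph are observed, $z_k$ has conditional variance at most $5\delta_i^2$ for every $k$ of level at least $i$. So each centre contributes at most $\frac12\ln(1+5K^{2\gamma})\le\gamma\ln K+1$. Similarly, each $z'_k$ contributes at most $3\gamma\ln K+1$ if $k\notin J_0$, and $O(\ln K)$ otherwise. The conditional covariance $\Sigma$ of $x$ given all observations therefore satisfies
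$$\tfrac12\ln\det\Sigma^{-1}\le(s+3\gamma+3/L)K\ln K.\tag{11}$$
In the resulting decomposition $x=\bar x+N(0,\Sigma)$, the conditional mean $\bar x$ is a sufficient statistic. So it too predicts $h(x)$ with error $o(1)$.

(d) *Rounding.* Let the rows of the $K\times n$ matrix $O$ be orthonormal eigenvectors of $\Sigma$, and use them as coordinates. Let $D$ be the diagonal matrix $\Sigma^{1/2}$ with its entries rounded down to powers of 2. By (11) there are $e^{O(K\ln K)}$ possible $D$.

Let $\mathcal B$ be the unit ball of $K\times n$ matrices in operator norm. Since $D\mathcal B\subset\mathcal B$, comparison of volumes covers $\mathcal B$ by at most $3^{nK}(\det D)^{-n}$ translates $\hat O+D\mathcal B$. Let $\mathcal U_s$ consist of the row spaces of all these $\hat O$. By (11) it has the required size.

If $O\in\hat O+D\mathcal B$, then for $x\sim\mu$,
$$\hat\Sigma:=\operatorname{Cov}(Ox\mid\hat Ox)\preceq\operatorname{Cov}\big((O-\hat O)x\big)\preceq D^2\preceq\Sigma .$$
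Using extra randomness, split $\mathbb E[Ox\mid\hat Ox]$ into independent Gaussian parts with covariances $\mathrm{Id}-\Sigma$ and $\Sigma-\hat\Sigma$. The first part has the same joint law with $Ox$ as $\bar x$. Hence $\hat Ox$ predicts $h(x)$ with error $o(1)$.

Consequently, if $P$ projects on the row space of $\hat O$ and $x'$ is an independent copy of $x$, then whp $h(x)=h(Px+(\mathrm{Id}-P)x')$. Fixing a suitable $x'$ gives a network with weight vectors $Pw_k$, which proves (ii). Q.E.D.

### Stage 4. The price of missing directions

Write $x=(u,x^\perp)$, where $u\in\mathbf R^K$ holds the coordinates used by $t$. Fix $0<\kappa<1$ and define
$$p_h(u)=\Pr(h(x)=t(x)\mid u),\qquad\mathcal L(h)=-\mathbb E\ln(p_h(u)+\kappa).$$
Since $-\ln z\ge1-z$, we have $er(h)\le\mathcal L(h)+\kappa$.

**Lemma 8** *Fix $0<c<1$. Suppose that the weight vectors of $h$ lie within $K^{-c}$ of a subspace $W$ of dimension at most $(1-s)K$, where $0\le s\le\frac12$. Then there is $v\in[0,1]$ such that, uniformly in $h$,*
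$$v\ge V(s)-o(1),\qquad\frac{(er(h)-\mathcal E(v))_+^2}{2(1+\kappa)^2}\le\mathcal L(h)-I(v)+4\kappa+o(1).$$

**Proof.** Let $P$ be the projection in $\mathbf R^K$ on the span of the $u$-components of $W$ and the vector $(c_k\phi(\beta_k))_k$. Then $F$ is a function of $Pu$ plus $F_2=\sum c_k\psi_k(u_k)$. Put $G=\mathbb E[F\mid Pu]$ and $v=\mathbb E(F-G)^2$.

(a) The Hermite component of $F_2$ of degree $i\ge2$ corresponds to the tensor $\sum_kc_k\hat\psi_{k,i}\mathbf e_k^{\otimes i}$, and conditioning on $Pu$ applies $P^{\otimes i}$ to it. Applying $P$ in the first factor only gives a norm at least as large. The tensors $\mathbf e_k^{\otimes(i-1)}$ are orthonormal, so
$$v\ge\sum_k\omega_k\big(1-|P\mathbf e_k|^2\big).$$
The brackets lie in $[0,1]$ and sum to at least $sK-1$. Hence $v\ge V(s)-o(1)$.

(b) Put $q_j=\Pr(t=j\mid Pu)$ and $q=q_{t(u)}$. We claim that
$$-\mathbb E\ln q=I(v)+o(1),\qquad\mathbb E(1-q)=\mathcal E(v)+o(1).\tag{12}$$
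The left sides equal $\mathbb E\operatorname{ent}(q_1)$ and $2\,\mathbb Eq_0q_1$. Pass to a subsequence on which $v$ converges, and recall that $F$ is asymptotically standard normal. If the limit is zero, then whp $t=\theta(G)$, and (12) follows. Otherwise Lemma 5 shows that $q_1-\Phi(G/\sqrt v)\to0$ in probability. It also gives $\mathbb Ee^{irF}=e^{-r^2v/2}\,\mathbb Ee^{irG}+o(1)$, so $G$ is asymptotically $N(0,1-v)$. Again (12) follows.

(c) We show that $h$ and $t$ are nearly independent given $\Xi=(Pu,x^\perp)$. We have $w_k\cdot x=l_k(\Xi)+r_k\cdot u$, where $l_k$ is linear, $Pr_k=0$ and $|r_k|\le K^{-c}$. Let
$$A=\{k\,;\,|l_k(\Xi)-b_k|\le K^{-c}\ln K\}.$$
By Markov's inequality $|A|\le K^{1-c/2}$ whp. Otherwise redefine $A=\emptyset$. Let $P_A$ project on the span of $\{r_k;\,k\in A\}$. Whp each neuron outside $A$ has output $\theta(l_k(\Xi)-b_k)$, so whp $h$ agrees with a function $h'$ of $(\Xi,P_Au)$.

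Obtain $u'$ from $u$ by resampling $P_Au$. Given $\Xi$, the vector $u'$ has the same law as $u$ and is independent of $h'$.

We claim that $F(u')-F(u)=F_2(u')-F_2(u)\to0$ in probability. At an arbitrarily small cost in $L^2$ we may delete the terms with $|c_k|>CK^{-1/2}$ and smooth each $\psi_k$ by the Ornstein–Uhlenbeck semigroup. Then $\nabla F_2$ has independent coordinates bounded by $O(K^{-1/2})$. They have mean zero because $\psi_k$ has no linear term. The unit spheres in the ranges of all possible $P_A$ have $\frac12$-nets of total size $\exp(O(K^{1-c/2}\ln K))$. The conditional Poincaré inequality and Hoeffding's inequality now give
$$\mathbb E\big(F_2(u')-F_2(u)\big)^2\le2\,\mathbb E\max_{|A|\le K^{1-c/2}}|P_A\nabla F_2|^2=O(K^{-c/2}\ln K).$$
This proves the claim, and so whp $t(u')=t(u)$. Therefore
$$\mathbb E\frac{p_h}{q+\kappa}=\mathbb E\frac{\mathbf 1\{h'=t(u')\}}{q_{h'}+\kappa}+o(1)=\mathbb E\frac{q_{h'}}{q_{h'}+\kappa}+o(1)\le1+o(1).$$

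(d) Put $X=(p_h+\kappa)/(q+\kappa)$. Since $\mathbb E(1/q)\le2$, we get $\mathbb EX\le1+2\kappa+o(1)$ and $\mathbb E\ln(q+\kappa)\le\mathbb E\ln q+2\kappa$. By (12),
$$\tfrac12\mathbb E(1-X)_+^2\le\mathbb E(X-1-\ln X)\le\mathcal L(h)-I(v)+4\kappa+o(1).$$
Finally, $er(h)-\mathcal E(v)=\mathbb E(q-p_h)+o(1)\le(1+\kappa)\,\mathbb E(1-X)_++o(1)$. Q.E.D.

### Stage 5. The upper bound

Fix small $\kappa,\epsilon>0$ and apply Lemma 7. We show that whp every consistent $h$ satisfies
$$\mathcal L(h)\le(s(h)+\epsilon)/\alpha+4\epsilon.\tag{13}$$

Choose $r>0$ with $r\ln(1/\kappa)\le\epsilon$, and then $\zeta\le\kappa\epsilon$ as in Lemma 4. Let $\mathcal N$ be a $\zeta/2$-net of $H_{2K,K}$ with respect to Gaussian measure. That class has VC-dimension $O(K^2\ln K)$ [3], so we can take $\ln|\mathcal N|=O(K^2\ln K)=o(m)$.

For each $U\in\mathcal U_s$ choose $K$ orthonormal coordinates $R_Ux^\perp$ which, together with $u$, determine the projection of $x$ on $U$. By Lemma 7(ii), every $h$ is within $\zeta$ of a network
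$$h_{U,f}(x)=f(u,R_Ux^\perp),\qquad U\in\mathcal U_{s(h)},\quad f\in\mathcal N .$$
The values of $\mathcal L$ for the two networks differ by at most $\zeta/\kappa\le\epsilon$. By Lemma 4, whp $h_{U,f}$ makes at most $rm$ training errors whenever $h$ is consistent.

The function $p_f=p_{h_{U,f}}$ does not depend on $U$. Hoeffding's inequality and a union bound over $\mathcal N$ alone show that whp
$$\prod_{i=1}^m\big(p_f(u^{(i)})+\kappa\big)\le e^{-m(\mathcal L(h_{U,f})-\epsilon)}\qquad\text{for all }U,f,$$
where $u^{(i)}$ is the $u$-component of the training point $x^{(i)}$. Condition on such $u^{(i)}$. The left side is the mean of $\prod_i(\kappa+\mathbf 1\{h_{U,f}(x^{(i)})=t(x^{(i)})\})$. This product is at least $\kappa^{rm}$ when there are at most $rm$ errors, so that event has probability at most $e^{-m(\mathcal L(h_{U,f})-2\epsilon)}$. A union bound over all $s$, $U\in\mathcal U_s$ and $f$ with $\mathcal L(h_{U,f})>(s+\epsilon)/\alpha+3\epsilon$ proves (13).

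Suppose now that, along a subsequence, a consistent hypothesis of error at least $\epsilon_0$ exists with probability bounded away from zero. Then some such hypotheses satisfy (13). Apply Lemma 8 to them with $(s(h)-\epsilon)_+$, as Lemma 7(i) permits. Take limit points, first as $K\to\infty$ and then as $\kappa,\epsilon\to0$. We obtain $s\in[0,\frac12]$ and $v\in[V(s),1]$ with
$$\epsilon_0\le s/\alpha,\qquad\tfrac12(\epsilon_0-\mathcal E(v))_+^2\le s/\alpha-I(v).$$
In particular $(s,v)\in\mathcal A(\alpha)$. This proves (5).

### Stage 6. The lower bound

Call a quantity *negligible* if it is $O(K^{-c})$ for some $c>0$. Let $(s,v)\in\mathcal A(\alpha)$ satisfy $\alpha I(v)<s$. By continuity we may perturb this pair so that $V(s')<v<1$ for some $s'$ with $s<s'<\frac12$. Fix $\gamma>0$ with $\alpha I(v)<(1-3\gamma)s$.

(a) *The copied part.* Let $B$ hold the $\lfloor(1-s')K\rfloor$ indices with the largest $\omega_k$, and let $D\subset B$ have size $N=\lfloor sK\rfloor$. Start with
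$$G=\sum_{k\in B}c_k\bar\theta_k(u_k)+\sum_{k\notin B}c_k\phi(\beta_k)u_k .$$
Then $G$ and $F-G$ are uncorrelated, and $\operatorname{Var}(F-G)\to V(s')$. Deleting the terms of $G$ one at a time keeps them uncorrelated and raises this variance to 1 in steps of size $o(1)$. Stop when it is $v+o(1)$.

Now $(G,F-G)$ tends in law to $N(0,1-v)\otimes N(0,v)$. By the Berry–Esseen theorem, the distribution functions of $F$ and $G$ are within $O(K^{-1/2})$ of nondegenerate normal ones.

(b) *A family of networks.* Write $x=(u,\xi,\tilde x)$ with $\xi\in\mathbf R^K$ and $\tilde x\in\mathbf R^{n-2K}$. Put $\sigma=K^{-\gamma}$ and $\delta=K^{-1+2\gamma}$. For each $j\in D$ take a $\delta$-separated set $\mathcal C_j$ of
$$M=\lceil e^{(1-3\gamma)n\ln K}\rceil$$
unit vectors in $\mathbf R^{n-2K}$. Such sets exist by comparison of volumes. Let $\mathcal W$ consist of the tuples $\mathbf y\in\prod_j\mathcal C_j$ which are 4-frames. Since $N=o(n)$, $N$ independent uniform unit vectors form a 4-frame whp. Rotating the $\mathcal C_j$ independently at random shows that we can arrange $|\mathcal W|\ge M^N/2$.

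Put $a=\ln^{-2}K$, $\lambda=v/a^2$ and $\tau_j=\lambda/(2N\phi(0)\phi(\beta_j))$. For $\mathbf y\in\mathcal W$ and $j\in D$ define
$$z_j=\sqrt{1-\sigma^2}\,u_j+\sigma\,y_j\cdot\tilde x,\qquad\chi^{\mathbf y}_j=\theta(z_j+\tau_j\xi_j-\beta_j)-\theta(z_j-\beta_j).$$
Obtain $G^{\mathbf y}$ from $G$ by substituting $z_j$ for $u_j$ when $j\in D$, and by replacing the linear part with a staircase of step $K^{-1/4}$ on $[-K^{1/4},K^{1/4}]$. Let
$$h^{\mathbf y}=\theta\Big(G^{\mathbf y}+a\sum_{j\in D}\chi_j^{\mathbf y}\Big).$$
The neuron $\theta(z_j-\beta_j)$ serves in both terms, so $h^{\mathbf y}$ uses at most $(1-s'+s)K+O(\sqrt K)$ hidden neurons. Whether $h^{\mathbf y}$ is correct depends only on $\chi^{\mathbf y}$ and $Y^{\mathbf y}=(t,\lfloor G^{\mathbf y}/a\rfloor)$.

(c) *Comparison with independent noise.* Put $Y=(t,\lfloor G/a\rfloor)$. Let $\chi_j$, $j\in D$, be independent of one another and of $Y$, taking each of the values $\pm1$ with probability $\lambda/(2N)$ and the value 0 otherwise. Let $\mathbf y,\mathbf y'\in\mathcal W$ agree exactly on $S\subset D$. Let $\chi'$ equal $\chi$ on $S$ and be an independent copy elsewhere. We claim that, for some $c_1\in(0,1)$ and uniformly in the pair,
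$$d_{TV}\big((Y^{\mathbf y},\chi^{\mathbf y},Y^{\mathbf y'},\chi^{\mathbf y'}),\ (Y,\chi,Y,\chi')\big)=O(K^{-c_1}).\tag{14}$$

By (9) and (10), the substitution of $z_j$ for $u_j$ changes $G$ by a variable with mean zero and variance $O(\sigma)$. By Berry–Esseen, a negligible perturbation of $F$ and $G$ changes $Y$ with negligible probability. So we may replace $Y^{\mathbf y}$ and $Y^{\mathbf y'}$ by $Y$.

Condition on $\tilde x$. Except with negligible probability, all $|y_j\cdot\tilde x|$ and $|y'_j\cdot\tilde x|$ are at most $\ln K$. The triples $(u_j,\chi_j^{\mathbf y},\chi_j^{\mathbf y'})$ are conditionally independent, and each noise variable takes each of the values $\pm1$ with probability $\frac{\lambda}{2N}(1+O(\sigma\ln K))$.

For $j\notin S$, both noise variables are nonzero only if $\sigma|(y_j-y'_j)\cdot\tilde x|\le\tau_j|\xi_j|$ and $u_j$ lies in an interval of length $2\tau_j|\xi_j|$ determined by $(\xi,\tilde x)$. This has unconditional probability $O(\tau_j^2/(\sigma\delta))$, whose sum over $j$ is negligible. Hence $(\chi^{\mathbf y},\chi^{\mathbf y'})$ has the law required in (14), up to a negligible error.

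It remains to remove its dependence on $Y$. Given $\tilde x$ and the noise variables, couple each $u_j$, independently and maximally, with a standard normal $\hat u_j$. Then $\hat u$ is standard Gaussian and independent of the noise, and $\Pr(\hat u_j\ne u_j)=O(\lambda/N)$. Only coordinates in $D$ change, so $F$ and $G$ change by $O(\lambda K^{-1/2})$ in $L^1$. This proves (14).

In particular $er(h^{\mathbf y})\to\mathcal E(v)$ uniformly in $\mathbf y$, because $a\sum\chi_j$ tends in law to $N(0,v)$.

(d) *The information needed.* Let $\mathrm{ok}(Y,\chi)$ be the indicator of $t=\theta(G+a\sum\chi_j)$. Put
$$p=\mathbb E[\mathrm{ok}\mid Y],\qquad\kappa=K^{-c_1/10},\qquad\rho=\frac{\mathrm{ok}+\kappa}{p+\kappa}.$$
For $S\subset D$ put $\rho_S=\mathbb E[\rho\mid Y,(\chi_j)_{j\in S}]$ and $I_S=\mathbb E\rho\ln\rho_S$. All $\rho_S$ lie in $[\kappa/2,2/\kappa]$.

If $|G|\le\ln K$, divide $D$ into $k=\lceil|G|+1\rceil^2$ nearly equal blocks. By the central limit theorem each block contributes more than $k^{-1/2}$ to $a\sum\chi_j$ with probability at least $c$. By symmetry, $p\ge c^k\ge e^{-C(1+G^2)}$.

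This has two consequences. First, $-\ln(p+\kappa)\le C(1+G^2)$ for all values of $G$, and $G^2$ is uniformly integrable. Convergence in law therefore gives
$$I_D\le\mathbb E\ln\frac{1+\kappa}{p+\kappa}=I(v)+o(1).$$
Second, $\mathbb E\rho(1-\mathrm{ok})\le\sqrt\kappa+\Pr(G^2>c\ln K)$ is negligible.

Under the law with density $\rho$, the $\chi_j$ are exchangeable given $Y$. By the chain rule and the convexity of relative entropy, the increments of $I_S$ do not decrease as $|S|$ grows (Han's inequality). Since $I_\emptyset=0$, we have $I_S\le(|S|/N)I_D$. By the choice of $\gamma$, for large $K$,
$$mI_S\le|S|\ln M\qquad\text{for all }S\subset D.\tag{15}$$

(e) *A second moment.* We use a truncated second moment, as is done for sparse regression codes [20]. Let $\Pi_S(\mathbf y)$ be the product of $\rho_S(Y^{\mathbf y},\chi^{\mathbf y})$ over the training points, and put $\eta=\ln^{-5}K$. Call $\mathbf y$ *typical* if $h^{\mathbf y}$ makes at most $\eta m$ training errors and $\Pi_S(\mathbf y)\le e^{m(I_S+\eta)}$ for every $S$. Let
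$$Z=\sum_{\mathbf y\text{ typical}}\Pi_D(\mathbf y).$$

By (14), $\mathbb E\rho(Y^{\mathbf y},\chi^{\mathbf y})=1+o(\eta)$. Tilt $\mu$ by this function and normalise. Under the tilted law, $\ln\rho_S$ has mean $I_S+o(\eta)$ and an error has probability $o(\eta)$. Since $m\ge K^2$, Hoeffding's inequality and a union bound over the $2^N$ sets $S$ show that $\mathbf y$ is whp typical for a tilted sample. Hence $\mathbb EZ\ge|\mathcal W|e^{-\eta m}$.

Let $\mathbf y,\mathbf y'$ agree exactly on $S$. In the independent model, $\mathbb E[\rho(Y,\chi)\rho(Y,\chi')/\rho_S]=\mathbb E\rho_S=1$. By (14) the actual mean is $1+O(K^{-c_1}\kappa^{-3})=1+o(\eta)$. So this pair contributes to $\mathbb EZ^2$ at most
$$e^{m(I_S+\eta)}\ \mathbb E\frac{\Pi_D(\mathbf y)\Pi_D(\mathbf y')}{\Pi_S(\mathbf y)}\le e^{m(I_S+2\eta)}.$$
There are at most $2|\mathcal W|^2M^{-|S|}$ such pairs. By (15), $\mathbb EZ^2\le2^{N+1}|\mathcal W|^2e^{2\eta m}$. Thus $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-5\eta m}$.

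(f) *Exact consistency.* We amplify this probability by concentration, following [10]. The least number of training errors among the $h^{\mathbf y}$ changes by at most 1 when one training point changes. It is at most $\eta m$ with probability at least $e^{-5\eta m}$. By McDiarmid's inequality it is therefore at most $3\sqrt\eta\,m$ whp.

We correct the remaining errors by Baum's construction [2]. Divide them into groups of at most $n$ points with a common label. Almost surely each group lies on a hyperplane containing no other training point. Two parallel neurons with large opposite output weights impose the right label on a slab of arbitrarily small measure around that hyperplane. This takes $O(\sqrt\eta\,m/n)=O(K\ln^{-3/2}K)$ further neurons, which are available. The resulting network lies in $H$, is consistent, and has error $\mathcal E(v)+o(1)$. This proves (6) and Theorem 1. Q.E.D.

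### Stage 7. Two hidden layers

*Upper bound.* The extra layer multiplies (1) by $\exp(O(K^2\ln n))=e^{o(\Lambda)}$, so Lemma 4 holds for $H'$. By the usual bound for consistent learning [5], applied to symmetric differences, some sample of size $O(\Lambda)$ distinguishes all pairs of hypotheses at distance at least $\zeta$. So $H'$ has a $\zeta$-net of size $e^{(1+o(1))\Lambda}$.

As in Stage 5, a member of this net with error at least $\epsilon-\zeta$ makes at most $rm$ training errors with probability at most $\kappa^{-rm}(1-\epsilon+\zeta+\kappa)^m$. Choose $\kappa$, $r$ and $\zeta$ small, in this order. The union bound then excludes every fixed error $\epsilon>1-e^{-1/\alpha}$.

*Lower bound.* Fix a rational $\epsilon$ with $0<\epsilon<1-e^{-1/\alpha}\le\frac12$, an integer $R$ for which $\epsilon R$ is an integer, and $\gamma>0$ with $-\alpha\ln(1-\epsilon)<1-3\gamma$. Let $D$ omit $\lceil K/\ln K\rceil$ indices and put $G=\sum_Dc_k\bar\theta_k(u_k)$. By (3), whp $\theta(G)=t$. Define $\mathcal W$, $z_j$ and $G^{\mathbf y}$ as in Stage 6(b), and let
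$$T^{\mathbf y}=\sum_{j\in D}\theta(z_j-\beta_j)\bmod R .$$
Let $h^{\mathbf y}$ output 1 on $\epsilon R$ values of $T^{\mathbf y}$, output 0 on another $\epsilon R$ values, and output $\theta(G^{\mathbf y})$ otherwise. The second layer needs only the $|D|$ thresholds of the integer sum and the neuron $\theta(G^{\mathbf y})$. As in Stage 6(c), this neuron equals $\theta(G)$ except with negligible probability.

Call $\mathbf y,\mathbf y'$ *far* if they differ in at least $K^{1-\gamma/4}$ places, and then let $B$ consist of $\lceil K^{1-\gamma/4}\rceil$ such places. By (3) and Berry–Esseen, $Y=(t,\theta(G))$ agrees, except with negligible probability, with a function of the $u_j$ outside $B$. Condition on those coordinates and on $\tilde x$.

Except with negligible probability, all $|y_j\cdot\tilde x|$ and $|y_j'\cdot\tilde x|$ are at most $\ln K$, and by Markov's inequality half of the $j\in B$ satisfy $|(y_j-y_j')\cdot\tilde x|\ge\delta K^{-\gamma/4}$. For each such $j$, the two versions of neuron $j$ take the values $(0,0)$, $(1,1)$ and one of $(0,1),(1,0)$, each with probability at least $cK^{-1+3\gamma/4}$. Different $j$ are independent. Thus every nontrivial character of $\mathbf Z_R^2$, evaluated at $(T^{\mathbf y},T^{\mathbf y'})$, has mean of modulus at most $\exp(-cK^{\gamma/2})$. Up to a negligible error, $T^{\mathbf y}$ and $T^{\mathbf y'}$ are therefore uniform, and independent of each other and of $Y$.

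Put $p=1-\epsilon$ if $t=\theta(G)$ and $p=\epsilon$ otherwise, and let $\rho^{\mathbf y}=\mathbf 1\{h^{\mathbf y}=t\}/p$. Then $\mathbb E\rho^{\mathbf y}-1$ is negligible, and so is $\mathbb E\rho^{\mathbf y}\rho^{\mathbf y'}-1$ for far pairs. For all pairs,
$$\mathbb E\rho^{\mathbf y}\rho^{\mathbf y'}\le\mathbb E(\rho^{\mathbf y}/p)=(1-\epsilon)^{-1}+o(1).$$
Each $\mathbf y$ is far from all but $e^{o(m)}$ tuples, and $|\mathcal W|=e^{(1-3\gamma+o(1))\Lambda}$. Hence $Z=\sum_{\mathbf y}\prod_i\rho^{\mathbf y}(x^{(i)})$ satisfies $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-5\eta m}$, with $\eta=\ln^{-5}K$ as before.

If $Z>0$, some $h^{\mathbf y}$ is consistent, so Stage 6(f) applies. Its $O(K\ln^{-3/2}K)$ additional neurons fit in the first layer and can be copied through the second. Whp we obtain a consistent member of $H'$ with error $\epsilon+o(1)$. Letting $\epsilon\uparrow1-e^{-1/\alpha}$ proves Theorem 3. Q.E.D.
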